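# Short proofs of existence and porosity theorems for perturbed farthest point problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Z$ be a nonempty closed subset of a real Banach space $X$. Let $J:Z\to\mathbb R$ be upper semicontinuous and bounded above, with $\limsup_{\|z\|\to\infty}J(z)/\|z\|<-1$ if $Z$ is unbounded. Denote by $\mathcal W(Z)$ the set of $x\in X$ for which $z\mapsto J(z)+\|x-z\|$ attains its supremum on $Z$ and every maximizing sequence has a convergent subsequence. We derive two theorems of Peng and Li from one elementary inequality. If $X$ is Kadec and the bounded subsets of $Z$ are relatively weakly compact, then $\mathcal W(Z)$ is a dense $G_\delta$-set. The proof uses neither factorization through a reflexive space nor differentiability of convex functions. If $X$ is uniformly convex, then $X\setminus\mathcal W(Z)$ is $\sigma$-porous in $X$. This somewhat strengthens the original porosity theorem, and the proof does not depend on the first result.

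*Keywords:* Perturbed optimization problem; Farthest point; Kadec norm; $G_\delta$-set; $\sigma$-Porous set

## 1. Introduction

Consider a real Banach space $X\ne\{0\}$, a nonempty closed set $Z\subseteq X$, and a function $J:Z\to\mathbb R$ that is upper semicontinuous and bounded above. Put

$$\Phi(x)=\sup_{z\in Z}\{J(z)+\|x-z\|\},\qquad x\in X. \tag{1.1}$$

The problem $(x,J)$-sup asks for a point of $Z$ at which this supremum is attained, and $F_Z(x)$ denotes its solution set. A sequence $\{z_n\}\subseteq Z$ is *maximizing* for $x$ if $J(z_n)+\|x-z_n\|\to\Phi(x)$. We write $\mathcal V(Z)$ for the set of $x$ with $F_Z(x)\neq\emptyset$, and $\mathcal W(Z)$ for the set of $x$ all of whose maximizing sequences have norm convergent subsequences. Since $Z$ is closed and $J$ is upper semicontinuous, the limit of such a subsequence lies in $F_Z(x)$. Hence $\mathcal W(Z)\subseteq\mathcal V(Z)$.

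For $J\equiv0$ this is the farthest point problem, studied by Edelstein [8], Asplund [1] and Lau [11]. Baranger [4] considered the perturbed problem in reflexive locally uniformly convex spaces, and Cobzaş [5] considered it on weakly compact sets. Augé [3] adapted Lau's proof to weakly compact $Z$ and weakly upper semicontinuous $J$.

Peng and Li [13] obtained two theorems that concern all maximizing sequences, both restated below with their hypotheses. The first gives genericity of $\mathcal W(Z)$ in Kadec spaces. Its proof passes to a reflexive space by the Davis–Figiel–Johnson–Pełczyński factorization [6] and then applies generic Fréchet differentiability of convex functions [2]. The second is a porosity theorem in uniformly convex spaces, modelled on De Blasi, Myjak and Papini [7]. Its proof uses the first theorem, a selection of $F_Z$ and a long Cauchy sequence estimate. Peng, Li and Yao [14] later studied $J(z)+\|x-z\|^p$ on relatively weakly compact sets. For related porosity results on nearest points, see Revalski and Zhivkov [15].

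This paper gives direct proofs of both theorems of [13]. Move $x$ straight away from an almost maximizing point, in a direction $u$. Near the new position, every functional that norms the vector from an almost maximizing point is close to $1$ at $u$ (Lemma 2.1). Repeating this step gives the generic theorem, and applying it once gives the porosity theorem. The only tools are the theorems of Hahn–Banach, Baire, Banach–Alaoglu and Eberlein–Šmulian.

Several ingredients are borrowed. The displacement along a ray is classical: it drives Lau's argument (see [3, Lemma 2.1]) and also occurs in [13]. Lemma 2.2 ends with the easy half of Grothendieck's double limit criterion [10], and inductions over nested open sets are familiar from proofs of theorems of Namioka type [12]. Lemma 2.3 is a form of the Furi–Vignoli criterion [9]. What we add is the way these are combined, which controls every maximizing sequence without a differentiability theorem.

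The closed ball with centre $x$ and radius $r$ is written $\mathbf B(x,r)$. The unit spheres of $X$ and $X^*$ are $\mathbf S$ and $\mathbf S^*$. We call $Z$ *boundedly relatively weakly compact* if each bounded subset of $Z$ has weakly compact weak closure.

**Definition 1.1.** The space $X$ is

(i) *Kadec* if every sequence in $\mathbf S$ that converges weakly to a point of $\mathbf S$ converges in norm;

(ii) *uniformly convex* if for each $\varepsilon>0$ there is $\eta>0$ such that $\|u-v\|\le\varepsilon$ whenever $u,v\in\mathbf S$ and $\|u+v\|>2-\eta$.

## 2. Existence

As in [13], we assume from now on that

$$\limsup_{z\in Z,\ \|z\|\to\infty}\frac{J(z)}{\|z\|}<-1. \tag{2.1}$$

This is no restriction when $Z$ is bounded. The following is [13, Theorem 2.1].

**Theorem 2.1.** *Assume (2.1). If $X$ is Kadec and $Z$ is boundedly relatively weakly compact, then $\mathcal W(Z)$ is a dense $G_\delta$-subset of $X$. That is, the points $x$ for which $(x,J)$-sup has a solution and every maximizing sequence has a norm convergent subsequence form a dense $G_\delta$-set.*

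For $x\in X$ and $\delta>0$, the set of almost maximizing points is

$$Z(x,\delta)=\{z\in Z:\ J(z)+\|x-z\|>\Phi(x)-\delta\}.$$

**Proposition 2.1.** *The function $\Phi$ is finite and $1$-Lipschitz. For every bounded $A\subseteq X$, the set $\bigcup_{x\in A}Z(x,1)$ is bounded.*

**Proof.** By (2.1), $J(z)+\|z\|\to-\infty$ as $\|z\|\to\infty$. Since $J$ is bounded above, $\Phi(0)<\infty$. Thus $\Phi$, a supremum of $1$-Lipschitz functions, is finite and $1$-Lipschitz. Each $z\in Z(x,1)$ satisfies $J(z)+\|z\|>\Phi(0)-2\|x\|-1$, which gives the second assertion. $\square$

For $p\in X$ and $\delta>0$, put

$$N(p,\delta)=\{f\in\mathbf S^*:\ f(y-w)=\|y-w\|\text{ for some }y\in\mathbf B(p,\delta),\ w\in Z(y,\delta)\}.$$

This set is nonempty by the Hahn–Banach theorem. If $\mathbf B(p',\delta')\subseteq\mathbf B(p,\delta)$, then $\delta'\le\delta$, and so $N(p',\delta')\subseteq N(p,\delta)$.

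**Lemma 2.1.** *Let $x\in X$, $t,\delta>0$ and $z\in Z(x,\delta)$. Write $x-z=\|x-z\|u$ with $u\in\mathbf S$ (arbitrary if $z=x$), and let $p=x+tu$. Then*

$$\Phi(p)>\Phi(x)+t-\delta \tag{2.2}$$

*and*

$$f(u)>1-4\delta/t\qquad\text{for every }f\in N(p,\delta). \tag{2.3}$$

**Proof.** Since $\|p-z\|=\|x-z\|+t$, we have (2.2). Let $f\in N(p,\delta)$, with corresponding points $y$ and $w$. Then $\Phi(y)\ge\Phi(p)-\delta$ and $f(y-x)\le tf(u)+\delta$. Therefore

$$\begin{aligned}
\Phi(x)&\ge J(w)+f(x-w)=J(w)+\|y-w\|-f(y-x)\\
&>\Phi(y)-\delta-f(y-x)\\
&\ge\Phi(p)-3\delta-tf(u).
\end{aligned}$$

Together with (2.2), this gives $tf(u)>t-4\delta$. $\square$

For $\varepsilon>0$, let $A_\varepsilon$ be the set of $x\in X$ that have a maximizing sequence $\{z_n\}$ converging weakly to some $\bar z\in X$ with

$$\|x-z_n\|\ge\|x-\bar z\|+2\varepsilon\qquad\text{for all }n. \tag{2.4}$$

**Lemma 2.2.** *If $Z$ is boundedly relatively weakly compact, then each $A_\varepsilon$ is nowhere dense.*

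**Proof.** Suppose that the closure of $A_\varepsilon$ contains a closed ball $B_0$ of positive radius. By Proposition 2.1, the weak closure $K$ of $\bigcup_{x\in B_0}Z(x,1)$ is weakly compact. Fix $R>0$ with $\|x-z\|\le R$ for all $x\in B_0$ and $z\in K$.

For $k\geq1$ we construct balls $B_k=\mathbf B(p_k,\delta_k)\subseteq B_{k-1}$, vectors $h_k\in K-K$ and functionals $f_k\in N(p_k,\delta_k)$ such that

$$|f_j(h_k)|<1/k\qquad\text{for }1\le j<k, \tag{2.5}$$

$$f(h_k)\ge\varepsilon\qquad\text{for every }f\in N(p_k,\delta_k). \tag{2.6}$$

At step $k$, take $x\in A_\varepsilon$ in the interior of $B_{k-1}$, with $\{z_n\}$ and $\bar z$ as in (2.4). Choose $t>0$ with $\mathbf B(x,2t)\subseteq B_{k-1}$, and then $0<\delta_k\le\min\{1,t\}$ with $4R\delta_k/t\le\varepsilon$. For large $n$ we have $z_n\in Z(x,\delta_k)\subseteq K$, so $\bar z\in K$. By weak convergence, we can pick a term $z=z_n\in Z(x,\delta_k)$ for which $h_k=\bar z-z$ satisfies (2.5).

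Let $u=(x-z)/\|x-z\|$ and $p_k=x+tu$. Then $B_k\subseteq\mathbf B(x,2t)\subseteq B_{k-1}$. For $f\in N(p_k,\delta_k)$, inequalities (2.3) and (2.4) give

$$f(h_k)=\|x-z\|f(u)-f(x-\bar z)\ge\|x-z\|-\frac{4R\delta_k}{t}-\|x-\bar z\|\ge\varepsilon .$$

This is (2.6). Any choice of $f_k\in N(p_k,\delta_k)$ completes the step.

The sets $N(p_k,\delta_k)$ decrease, so $f_j(h_k)\ge\varepsilon$ whenever $j\ge k$. Let $h$ be a weak cluster point of $\{h_k\}$ in the weakly compact set $K-K$, and let $g$ be a weak$^*$ cluster point of $\{f_j\}$. Then $g(h_k)\ge\varepsilon$ for every $k$, whence $g(h)\ge\varepsilon$. But (2.5) gives $f_j(h)=0$ for every $j$, whence $g(h)=0$. This is a contradiction. $\square$

For $m\in\mathbb N$, let $G_m$ be the set of $x\in\mathbf B(0,m)$ such that no set $Z(x,\delta)$, $\delta>0$, can be covered by finitely many closed balls of radius $1/m$.

**Lemma 2.3.** *Each $G_m$ is closed, and $X\setminus\mathcal W(Z)=\bigcup_m G_m$.*

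**Proof.** If $\|y-x\|\le\delta/4$, then $Z(y,\delta/2)\subseteq Z(x,\delta)$. Hence the complement of $G_m$ is open.

If $x\in G_m$, choose successively $z_n\in Z(x,1/n)\setminus\bigcup_{j<n}\mathbf B(z_j,1/m)$. This maximizing sequence has no convergent subsequence.

Conversely, suppose that $x$ lies in no $G_m$. A maximizing sequence for $x$ is eventually in each $Z(x,\delta)$, so for every $m\ge\|x\|$ it is covered by finitely many balls of radius $1/m$. It is therefore totally bounded and has a convergent subsequence. $\square$

**Proof of Theorem 2.1.** By Lemma 2.3, $\mathcal W(Z)$ is a $G_\delta$-set. By Lemma 2.2 and Baire's theorem, it remains to show that every $x\notin\bigcup_m A_{1/m}$ belongs to $\mathcal W(Z)$.

Let $\{z_n\}$ be maximizing for such an $x$. It is bounded by Proposition 2.1. By the Eberlein–Šmulian theorem, we may pass to a subsequence such that $z_n\to\bar z$ weakly and $\|x-z_n\|\to\rho$. Then $\rho\ge\|x-\bar z\|$. If this inequality were strict, a tail of the sequence would put $x$ in some $A_{1/m}$. So $\rho=\|x-\bar z\|$.

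If $\rho=0$, then $z_n\to x$ in norm. Otherwise the Kadec property, applied to $(x-z_n)/\|x-z_n\|$, gives $z_n\to\bar z$ in norm. $\square$

## 3. Porosity

We use the notion of porosity from [7,13].

**Definition 3.1.** Let $E$ be a metric space with closed balls $\mathbf B_E(x,r)$. A set $G\subseteq E$ is *porous in $E$* if there are $s\in(0,1]$ and $r_0>0$ with the following property: for all $x\in E$ and $r\in(0,r_0]$, some $p\in E$ satisfies $\mathbf B_E(p,sr)\subseteq\mathbf B_E(x,r)\setminus G$. A countable union of such sets is *$\sigma$-porous in $E$*.

Let $Z^0=\{z\in Z: z\in F_Z(z)\}=\{z\in Z:J(z)=\Phi(z)\}$.

**Theorem 3.1.** *Assume (2.1), and let $X$ be uniformly convex. Then:*

(i) *$X\setminus\mathcal W(Z)$, and hence $X\setminus\mathcal V(Z)$, is $\sigma$-porous in $X$;*

(ii) *$(X\setminus Z^0)\setminus\mathcal W(Z)$ is $\sigma$-porous in $X\setminus Z^0$.*

**Remark 3.1.** In [13, Theorem 3.1], $J$ is assumed bounded and no boundedness of $Z$ is stated. The latter has to be understood: if $J$ is bounded and $Z$ is not, then $\Phi\equiv+\infty$ and $\mathcal V(Z)=\emptyset$. For bounded $Z$, condition (2.1) is vacuous, so Theorem 3.1 contains that result. It also allows unbounded $J$ and $Z$ subject to (2.1), and part (i) covers $\mathcal W(Z)$ as well as $\mathcal V(Z)$.

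**Lemma 3.1.** *Let $X$ be uniformly convex and $m\in\mathbb N$. There is $s\in(0,1/2)$ such that, for all $x\in X$ and $r\in(0,1]$, some $p\in X\setminus Z^0$ satisfies*

$$\mathbf B(p,sr)\subseteq\mathbf B(x,r)\setminus G_m .$$

**Proof.** By Proposition 2.1, there is $R>0$ with $\|y-w\|\le R$ whenever $\|y\|\le m$ and $w\in Z(y,1)$. Choose $s\in(0,1/2)$ so that

$$u,v\in\mathbf S,\quad\|u+v\|>2-8s\quad\Longrightarrow\quad\|u-v\|\le\frac1{2mR}. \tag{3.1}$$

Given $x$ and $r$, put $t=r/2$ and $\delta=sr<t$. Pick $z\in Z(x,\delta)$, and take $u$ and $p=x+tu$ as in Lemma 2.1. Then $\mathbf B(p,\delta)\subseteq\mathbf B(x,r)$. Moreover $p\notin Z^0$, since otherwise (2.2) would give

$$\Phi(x)\ge J(p)+t=\Phi(p)+t>\Phi(x).$$

Let $y\in\mathbf B(p,\delta)$. To prove that $y\notin G_m$, we may assume $\|y\|\le m$. For $w\in Z(y,\delta)$, write $w=y-\lambda v$ with $0\le\lambda\le R$ and $v\in\mathbf S$, and take $f\in\mathbf S^*$ with $f(v)=1$. Then $f\in N(p,\delta)$, so (2.3) gives

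$$\|u+v\|\ge f(u)+1>2-8s .$$

By (3.1), $\|w-(y-\lambda u)\|\le 1/(2m)$. Thus every point of $Z(y,\delta)$ is within $1/(2m)$ of the compact segment $[y,\,y-Ru]$. Consequently, finitely many balls of radius $1/m$ cover $Z(y,\delta)$, and $y\notin G_m$. $\square$

**Proof of Theorem 3.1.** Let $E$ be either $X$ or $X\setminus Z^0$. The point $p$ in Lemma 3.1 belongs to $E$, so intersecting the balls there with $E$ shows that $G_m\cap E$ is porous in $E$. By Lemma 2.3, $E\setminus\mathcal W(Z)=\bigcup_m(G_m\cap E)$. Hence this set is $\sigma$-porous in $E$, and so is each of its subsets. Since $\mathcal W(Z)\subseteq\mathcal V(Z)$, both (i) and (ii) follow. $\square$
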